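\documentclass[final,letter]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\providecommand{\eq}{\triangleq}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\vx}{\vc{x}}
\newcommand{\vy}{\vc{y}}
\newcommand{\vu}{\vc{u}}
\newcommand{\vw}{\vc{w}}
\newcommand{\vd}{\vc{\delta}}
\newcommand{\vz}{\vc{0}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\theenumi}{\roman{enumi}}

\title{Practical Stabilization of Single-Input Plants by Sparse,
Uniformly Quantized Packets Near the Data-Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
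A reachable single-input plant with Mahler measure $M$ is controlled by
packets of length $N=sq$, of which at most $N-1$ in a row are lost.
Every stabilizing scheme needs $N\log_2M$ bits per packet. We prove that
$s$ equally spaced entries from a memoryless uniform quantizer give
practical stability with fewer than $N\log_2M+1.45\,s$ bits, plus
$\log_2q$ bits if the actuator has no clock. This holds for plants of every
order, provided that no two distinct eigenvalues of modulus at least one
have the same $q$-th power. For $q=1$ that condition is void: fewer than
$\ee M$ levels always suffice, and two levels suffice if $M\le1.187$. The
last statement answers a question of Hare and Sidorov on self-affine sets.
The proof shows that, under compact convex constraints, the largest
rounding step which a single-input linear plant tolerates in the worst case
equals the growth rate of the volume of its admissible inputs, up to a
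sharp factor $\ee$.
\end{abstract}

\section{Packetized Predictive Control with Quantized Entries}
\label{sec:model}

The plant studied in this paper is
\begin{equation}
 \label{eq:plant}
 \vx(k+1)=A\vx(k)+Bu(k)+\vw(k),\quad k\in\N_0,\quad \vx(0)=\vx_0,
\end{equation}
with state $\vx(k)\in\R^n$, scalar input $u(k)$ and disturbance $\vw(k)$.
The pair $(A,B)$ is reachable. Its \emph{Mahler measure} is
$M\eq\prod_{i=1}^n\max\{1,|\lambda_i|\}$, where the $\lambda_i$ are the
eigenvalues of $A$.

The loop is closed by packetized predictive control
\cite{QueNes11,NQO12a}. At every time $k$ the controller measures $\vx(k)$
and transmits a packet $\vu=[u_0,\dots,u_{N-1}]^\top$. If the latest packet
to arrive was sent $i$ steps ago, then the actuator applies its entry
$u_i$. Throughout, the packet of time $0$ arrives, and at most $N-1$
consecutive packets are lost. We call the loop \emph{practically stable} if
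there are $\varepsilon,R>0$ such that, for all such dropout sequences,
\[
 \|\vx_0\|_2\le\varepsilon,\quad \sup_k\|\vw(k)\|_2\le\varepsilon
 \quad\Longrightarrow\quad \sup_k\|\vx(k)\|_2\le R .
\]

Our packets have a format which does not refer to the plant. Let $N=sq$
with positive integers $s$ and $q$. For $K\ge2$ let
\[
 \UU_K\eq\bigl\{i-\tfrac{K-1}{2}: i=0,1,\dots,K-1\bigr\}
\]
be the levels of a uniform quantizer. The codebook $\CC_K$ consists of all
$\vu\in\R^N$ which, for some \emph{phase} $\phi\in\{0,\dots,q-1\}$, have
entries from $\UU_K$ at the positions $\phi,\phi+q,\dots,\phi+(s-1)q$ and
zeros elsewhere. Such a packet has at most $s$ nonzero entries. It is
described by $s\log_2K$ bits for the levels and $\log_2q$ bits for the
phase. A step size $\Delta$ in place of $1$ multiplies $\varepsilon$ and
$R$ by $\Delta$, so any known bound on $\vx_0$ and $\vw$ can be
accommodated.

The benchmark is the data-rate theorem \cite{WonBro99,TatMit04}. If each
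packet takes at most $L$ values, then practical stability requires
\begin{equation}
 \label{eq:rate}
 \log_2L\ge N\log_2M,
\end{equation}
even if the actuator knows $(A,B)$ and has unlimited memory. Indeed, let
$\vw=\vz$ and let only the packets at multiples of $N$ arrive. Up to time
$mN$ there are at most $L^m$ input sequences. On the modes with
$|\lambda_i|>1$, the map $A^{mN}$ multiplies volume by $M^{mN}$, and the
image of the initial ball has to be covered by $L^m$ translates of a fixed
bounded set. Letting $m\to\infty$ gives \eqref{eq:rate}.

\section{Sparse Control Packet Design Near the Data-Rate Limit}
\label{sec:design}

Nagahara, Quevedo and \O stergaard \cite{NQO12a} proposed sparse packets as
a means of compression, and proved asymptotic stability for real-valued
entries. In \cite{NQO12b} they passed the nonzero entries through uniform
scalar quantizers and observed a saving of bits in simulations. Their
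motivation \cite{NQO14} is that the bound \eqref{eq:rate} is approached by
dynamic vector quantizers, which are hard to use in a simple actuator; see
\cite{TatMit04,KPRS} for such schemes. This leaves open how many bits are
lost by insisting on sparse packets and a memoryless scalar quantizer.

The logarithmic quantizers of \cite{EliMit01} have infinitely many levels.
For finitely many uniform levels, the standard method is to round a linear
feedback and to bound the effect of the rounding errors by an $\ell^1$
norm; see \cite{PicBic07}, and \cite{Gun03} for the same test in
sigma-delta modulation. It asks for about $\|h\|_1$ levels, where $h$ is
the impulse response of the sensitivity function. Minimizing $\|h\|_1$ is
the interpolation form \cite{GMP94} of Sch\"affer's problem, and the worst
case over plants of order $n$ has the order $\sqrt n\,M$
\cite{Sch70,Que93}. For two levels and expanding $A$, Hare and Sidorov
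\cite{HarSid15} showed that $M\le2^{1/n}$ suffices to keep an open set of
states bounded. Both conditions deteriorate as $n$ grows.

We remove the dependence on $n$ by using nonlinear feedback. Define
\begin{equation}
 \label{eq:MK}
 M_K\eq\sup_{\beta>0}\frac{(K+1)\beta\,\ee^{-\beta}}{1-\ee^{-(K+1)\beta}} .
\end{equation}
The choices $\beta=1$, $\beta=0.9$ and $\beta=2/3$ give, respectively,
\[
 M_K>(K+1)/\ee,\qquad M_3>1.5,\qquad M_2>1.187 .
\]
Since only every $q$-th input is used, we need the usual condition against
pathological sampling:
\begin{equation}
 \label{eq:H}
 \lambda_i^q\ne\lambda_j^q\quad\text{whenever }\lambda_i\ne\lambda_j
 \text{ and }|\lambda_i|,|\lambda_j|\ge1 .
\end{equation}
It holds for every plant if $q=1$, and for almost every plant otherwise.

\begin{thm}[Practical Stability]
\label{thm:main}
Let $(A,B)$ be reachable, let $N=sq$, and assume \eqref{eq:H}. If $K\ge2$
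and $M^q<M_K$, then there is a static law $\vu:\R^n\to\CC_K$ which makes
the loop practically stable under at most $N-1$ consecutive dropouts. The
same is achieved by a law $\vu(\vx,k\bmod q)$ whose phase depends only on
$k\bmod q$. In particular, one may take
\begin{enumerate}
\item $K=\lceil\ee M^q\rceil-1$, for which
\begin{equation}
 \label{eq:bits}
 s\log_2K<N\log_2M+s\log_2\ee ;
\end{equation}
\item $K=3$ if $M^q\le1.5$;
\item $K=2$ if $M^q\le1.187$.
\end{enumerate}
\end{thm}

With the second law, an actuator that has a clock does not need to be told
the phase. The excess over \eqref{eq:rate} is then less than
$\log_2\ee<1.45$ bits for each of the $s$ quantized entries. So the
guarantee improves as the packets become sparser. For $s=1$ the whole
packet is within $1.45$ bits of what any coding scheme can achieve.

Finitely many levels cannot give asymptotic stability of an unstable
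plant. As in \cite{NQO12a}, the remedy is a tolerance proportional to the
size of the state. Here it takes the form of one binary exponent per
packet. This exponent is an unbounded integer, and its cost is additional
to that of the levels.

\begin{thm}[Asymptotic Stability]
\label{thm:asym}
Let $(A,B)$ be reachable, let $N=sq$, assume \eqref{eq:H}, and let
$\vw=\vz$. Put $K=2\lceil\ee M^q\rceil-1$. There is a law
$\vu(\vx,k\bmod q)$ with values in $\bigcup_{i\in\mathbb Z}2^i\CC_K$ which
makes the loop globally exponentially stable under at most $N-1$
consecutive dropouts.
\end{thm}

Hare and Sidorov state their result for the contraction $S=A^{-1}$, under
the condition $|\det S|\ge2^{-1/n}$. They ask whether $2^{-1/n}$ can be
replaced by a constant independent of $n$ \cite{HarSid15}. It can.

\begin{cor}[Self-Affine Sets]
\label{cor:HS}
Let $S\in\R^{n\times n}$ have spectral radius less than one, and let
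$\vc b$ be a cyclic vector of $S$. If $|\det S|\ge0.843$, then the set of
all sums $\sum_{k\ge0}\pm S^k\vc b$ is a neighborhood of the origin.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}~(iii) with $N=1$, $A=S^{-1}$ and $B=2A\vc b$.
Here $M\le1/0.843<1.187$. For every small $\vx_0$ there are inputs
$u(k)=\pm1/2$ which keep the undisturbed state bounded. Let $T\to\infty$ in
$S^T\vx(T)=\vx_0+\sum_{k<T}2u(k)S^k\vc b$.
\end{proof}

\section{Volume and Step Size}
\label{sec:volume}

In this section $(A,B)$ is any single-input pair, and there are no
disturbances or dropouts. Let $Z\subset\R^n\times\R$ be a compact convex
set of admissible pairs $(\vx,u)$. We say that a nonempty compact convex
set $\Omega\subset\R^n$ \emph{tolerates the step} $\Delta$ if for every
$\vx\in\Omega$ there is a closed interval $I(\vx)$ of length $\Delta$ with
\begin{equation}
 \label{eq:tol}
 (\vx,u)\in Z,\quad A\vx+Bu\in\Omega\qquad\text{for all }u\in I(\vx).
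\end{equation}
This is robust controlled invariance \cite{Bla99} against input errors of
size $\Delta/2$. Let $\Delta^*(Z)$ be the supremum of the tolerated steps,
or zero if there are none.

We compare $\Delta^*(Z)$ with an open-loop quantity. Let $v_T(\vx)$ be the
volume of the set of all $(u_0,\dots,u_{T-1})\in\R^T$ whose trajectory from
$\vx$ satisfies $(\vx_k,u_k)\in Z$ for $0\le k<T$. By Fubini's theorem,
\begin{equation}
 \label{eq:rec}
 v_T(\vx)=\int_{\{u:\,(\vx,u)\in Z\}}v_{T-1}(A\vx+Bu)\,du,\qquad v_0\equiv1 .
\end{equation}
Put $\nu(Z)\eq\limsup_{T\to\infty}\sup_{\vx}v_T(\vx)^{1/T}$.

\begin{thm}[Volume and Step Size]
\label{thm:volume}
For every single-input pair $(A,B)$ and every compact convex $Z$,
\begin{equation}
 \label{eq:sandwich}
 \nu(Z)/\ee\le\Delta^*(Z)\le\nu(Z),
\end{equation}
and neither constant can be improved. If the inputs occurring in $Z$ lie in
an interval of length $\ell$, then
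\begin{equation}
 \label{eq:refined}
 \nu(Z)\le\ee^{\beta\Delta^*(Z)}\,\frac{1-\ee^{-\beta\ell}}{\beta}
 \qquad\text{for all }\beta>0 .
\end{equation}
\end{thm}

The proof first lets the step vary with time. The tolerable sequences of
steps form a convex set with the same volume as the set of admissible
inputs, so one of them has a large mean. Averaging its time shifts then
gives a constant step. The first part amounts to successive Steiner
symmetrizations, whose use for finding large boxes is familiar in convex
geometry \cite{KlaMil03}. The idea of retaining the long chords of a convex
body, and of measuring them by symmetrization, comes from vector balancing
\cite{Ban98,GFL26}. No result of these papers is needed below.

\begin{proof}
If $\Omega$ tolerates $\Delta$, then \eqref{eq:rec} and induction give
$v_T\ge\Delta^T$ on $\Omega$. This proves the upper bound in
\eqref{eq:sandwich}. For the other two inequalities we may assume
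$\nu(Z)>0$.

\emph{Step 1: a volume identity.}
Let $\WW_0\eq\R^n$. For $T\ge1$, let $\WW_T\subset\R^n\times[0,\ell]^T$
consist of all $(\vx,\delta_0,\vd')$, with $\delta_0\ge0$ and
$\vd'\in\R^{T-1}$, for which there is $a\in\R$ such that
\begin{equation}
 \label{eq:W}
 (\vx,u)\in Z,\quad (A\vx+Bu,\vd')\in\WW_{T-1}
 \qquad\text{for }u=a\text{ and }u=a+\delta_0 .
\end{equation}
By induction, $\WW_T$ is the projection of a compact convex set, and hence
is compact and convex. Write $\WW_T(\vx)\eq\{\vd:(\vx,\vd)\in\WW_T\}$.

Fix $\vx$ and $\vd'$. The inputs $u$ satisfying the two inclusions in
\eqref{eq:W} form a compact interval $J(\vx,\vd')$, possibly empty. If it
is nonempty, the possible values of $\delta_0$ form the interval
$[0,|J(\vx,\vd')|]$. Otherwise there are none. Therefore
\[
 \vol\WW_T(\vx)=\int|J(\vx,\vd')|\,d\vd'
 =\int_{\{u:\,(\vx,u)\in Z\}}\vol\WW_{T-1}(A\vx+Bu)\,du,
\]
where $\vol\WW_0(\cdot)\eq1$. This is the recursion \eqref{eq:rec}, so
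\begin{equation}
 \label{eq:identity}
 \vol\WW_T(\vx)=v_T(\vx).
\end{equation}

\emph{Step 2: steps with a large mean.}
Since $\nu(Z)>0$, no $v_T$ vanishes identically, and every $\WW_T$ is
nonempty. Let $\mu_T$ be the maximum of $T^{-1}\sum_{k<T}\delta_k$ over
$\WW_T$. By \eqref{eq:identity}, for every $\vx$ and every $\beta>0$,
\[
 v_T(\vx)\le\int_{[0,\ell]^T}\ee^{\beta(T\mu_T-\sum_k\delta_k)}\,d\vd
 =\Bigl(\ee^{\beta\mu_T}\,\frac{1-\ee^{-\beta\ell}}{\beta}\Bigr)^T .
\]
Thus \eqref{eq:refined} holds with $\mu\eq\limsup_T\mu_T$ in place of
$\Delta^*(Z)$.

\emph{Step 3: averaging over time.}
We show that $\Delta^*(Z)\ge\mu$. Fix $T$ and a sequence $\vd$ attaining
$\mu_T$, and put
\[
 S_k\eq\{\vx:(\vx,\delta_k,\dots,\delta_{T-1})\in\WW_{T-k}\},\qquad
 \Omega_T\eq\frac1T\,(S_0+\dots+S_{T-1}).
\]
The set $S_0$ is nonempty by the choice of $\vd$, and then so are
$S_1,\dots,S_{T-1}$ by \eqref{eq:W}. Let $r$ bound $\|\vx\|_2$ and
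$\|A\vx+Bu\|_2$ on $Z$. Each $S_k$, and hence $\Omega_T$, is a compact
convex subset of the ball of radius $r$.

Take $\vx=T^{-1}\sum_k\vx_k$ with $\vx_k\in S_k$. Choose $a_k$ for $\vx_k$
as in \eqref{eq:W}, and let $a=T^{-1}\sum_ka_k$. For $i\in\{0,1\}$,
convexity gives $(\vx,a+i\mu_T)\in Z$, and
\[
 A\vx+B(a+i\mu_T)=\frac1T\sum_{k=0}^{T-1}\bigl(A\vx_k+B(a_k+i\delta_k)\bigr).
\]
For $k<T-1$, the $k$-th term of the sum lies in $S_{k+1}$. Replacing the
last term by any point of $S_0$ therefore yields a point of $\Omega_T$.
Hence $A\vx+B(a+i\mu_T)$ is within distance $2r/T$ of $\Omega_T$.

By Blaschke's selection theorem there is a subsequence along which
$\mu_T\to\mu$ and $\Omega_T$ converges in the Hausdorff metric to a
nonempty compact convex set $\Omega$. Given $\vx\in\Omega$, approximate it
by points of $\Omega_T$, and let $a$ be a limit point of the corresponding
inputs. Since $Z$ and $\Omega$ are closed, the inclusions in \eqref{eq:tol}
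hold for $u=a$ and $u=a+\mu$. By convexity they hold on $[a,a+\mu]$. So
$\Delta^*(Z)\ge\mu$, and \eqref{eq:refined} follows. Letting
$\beta\to\infty$ there shows that $\Delta^*(Z)>0$, and
$\beta=1/\Delta^*(Z)$ gives the lower bound in \eqref{eq:sandwich}.

\emph{Step 4: sharpness.}
For $A=0$, $B=1$ and $Z=[-1,1]^2$ we have $\Delta^*=\nu=2$. For the other
constant, let the plant be a shift register holding the last $n=m^2-1$
inputs, and let $Z=\{\|\vx\|_1+|u|\le m^2\}$. Every interval of length
$\Delta$ contains an input with $|u|\ge\Delta/2$. Choosing such an input
$m^2$ times shows that $\Delta^*\le2$. Now divide time into blocks of
length $m$. Any $m^2$ consecutive times meet at most $m+1$ blocks. An input
is thus admissible from $\vz$ if each block has $\ell^1$ norm at most
$m^2/(m+1)$. Hence $\nu\ge2m^2(m+1)^{-1}(m!)^{-1/m}$, which tends to
$2\ee$ as $m\to\infty$.
\end{proof}

The next lemma provides room for disturbances. By a \emph{body} we mean a
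compact convex neighborhood of the origin that is symmetric about it.

\begin{lem}[Contraction]
\label{lem:margin}
Let $(A,B)$ be stabilizable, let $Z$ be a body, and let
$0<\Delta<\Delta^*(Z)$. There are a body $\Omega$ and $\theta\in(0,1)$ such
that every $\vx\in\Omega$ has a closed interval $I(\vx)$ of length $\Delta$
on which $(\vx,u)\in Z$ and $A\vx+Bu\in\theta\Omega$.
\end{lem}

\begin{proof}
Let $\Omega_0$ tolerate a step $\Delta'>\Delta$. Then so do $-\Omega_0$ and
$(\Omega_0-\Omega_0)/2$, so we may assume that $\Omega_0$ is symmetric.
Choose a stabilizing gain $F$ and a centered ellipsoid $E$ with
$(A+BF)E\subset\theta_0E$ for some $\theta_0\in(0,1)$. Shrink $E$ until
$(\vx,F\vx)\in Z$ on $E$. Put $t=\Delta/\Delta'$ and
$\Omega=t\Omega_0+(1-t)E$. At the state $t\vx'+(1-t)\vx''$ use the inputs
$tu'+(1-t)F\vx''$, where $u'$ runs over the interval of $\vx'\in\Omega_0$.
These inputs are admissible and fill an interval of length $\Delta$. The
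successors lie in $t\Omega_0+(1-t)\theta_0E$. This is a compact subset of
the interior of $\Omega$, so it lies in $\theta\Omega$ for some $\theta<1$.
\end{proof}

It remains to estimate the volume. For an output $C\vx+Du\in\R^p$, define
\[
 \gamma^2\eq\inf\sum_{k\ge0}\|C\vx_k+Du_k\|_2^2 ,
\]
where the infimum is over all trajectories with $\vx_0=\vz$, $u_0=1$, and
$(\vx_k,u_k)=(\vz,0)$ for large $k$. We use Vaaler's theorem \cite{Vaa79}:
if a real matrix $G$ has $T$ linearly independent columns, then
\begin{equation}
 \label{eq:vaaler}
 \vol\{\vc c\in\R^T:\|G\vc c\|_\infty\le b\}\ge(2b)^T\det(G^\top G)^{-1/2}.
\end{equation}

\begin{lem}[Energy and Volume]
\label{lem:energy}
For all $b>0$ and $\gamma'>\gamma$ there is a body
$Z\subset\{(\vx,u):\|C\vx+Du\|_\infty\le b\}$ with $\nu(Z)\ge2b/\gamma'$.
If the output is $u$ itself, then $\gamma$ is at most the Mahler measure
of $A$.
\end{lem}

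\begin{proof}
Choose a trajectory $(\vc\xi_k,\eta_k)$ as in the definition of $\gamma$,
and $\kappa>0$, such that its energy plus $\kappa^2$ is at most
$\gamma'^2$. For $\vc c\in\R^T$ consider the trajectory
\[
 (\vx_k,u_k)=\sum_{j=0}^kc_j\,(\vc\xi_{k-j},\eta_{k-j}),\qquad 0\le k<T,
\]
which starts at $\vz$. Let $G\vc c$ list its $T$ outputs, followed by
$\kappa\vc c$. The columns of $G$ are independent and have length at most
$\gamma'$. By \eqref{eq:vaaler} and Hadamard's inequality, the set
$\{\|G\vc c\|_\infty\le b\}$ has volume at least $(2b/\gamma')^T$. On this
set $|c_j|\le b/\kappa$, so the trajectory stays in
\[
 Z\eq\Bigl\{(\vx,u):\|C\vx+Du\|_\infty\le b,\quad
 \|(\vx,u)\|_2\le\frac b\kappa\sum_k\|(\vc\xi_k,\eta_k)\|_2\Bigr\},
\]
which does not depend on $T$. The map $\vc c\mapsto(u_0,\dots,u_{T-1})$ is
triangular with unit diagonal. Hence $v_T(\vz)\ge(2b/\gamma')^T$.

The second claim is the classical minimum-energy bound. Restricting to the
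reachable subspace, we may assume that $(A,B)$ is reachable. Fix
$t\in(0,1)$. Choose a gain $F$ which keeps the eigenvalues with
$|\lambda|<1$ and moves every other eigenvalue $\lambda$ to
$t/\bar\lambda$. The input given by $u_0=1$ and $u_k=F\vx_k$, $k\ge1$, has
the $z$-transform $\det(zI-A)/\det(zI-A-BF)$. For $|z|=1$ and
$\alpha=1/\bar\lambda$ with $|\lambda|\ge1$,
\[
 |z-\lambda|=|\lambda|\,|z-\alpha|,\qquad
 |z-t\alpha|^2-t|z-\alpha|^2=(1-t)(1-t|\alpha|^2)\ge0 .
\]
By Parseval's identity, the $\ell^2$ norm of this input is at most
$t^{-n/2}$ times the Mahler measure. Switching to deadbeat control at a
late time changes the norm arbitrarily little. Now let $t\to1$.
\end{proof}

These results turn a quadratic cost into a bound that holds at every
instant. For example, let $(A,B)$ be reachable, $Q>0$, $C=Q^{1/2}$ and
$D=0$. Then $\gamma^2=B^\top PB$, where $P>0$ solves the Riccati equation
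of \cite{NQO12a},
\[
 P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q .
\]
Take $b=1.36\,\gamma\Delta$. As $\ee/2<1.36$, Lemma~\ref{lem:energy} and
Theorem~\ref{thm:volume} give a body with $\Delta^*(Z)>\Delta$. By
Lemma~\ref{lem:margin}, inputs from $\Delta\mathbb Z$ can keep
$\|Q^{1/2}\vx_k\|_\infty\le1.36\,\Delta\sqrt{B^\top PB}$ for all $k$, from
every sufficiently small initial state.

\section{Greedy Rounding}
\label{sec:greedy}

We return to the networked loop. Observed just after each quantized entry,
the undisturbed plant is the pair $(A^q,B)$, whose Mahler measure is $M^q$.
This pair is stabilizable. Indeed, if $|\zeta|\ge1$, then $z^q-\zeta$ has
simple roots, so the left kernel of $A^q-\zeta I$ is the sum of the left
kernels of $A-\lambda I$ over $\lambda^q=\zeta$. By \eqref{eq:H} at most
one of these is nonzero. A left eigenvector of $A^q$ for $\zeta$ is thus a
left eigenvector of $A$, and is not orthogonal to $B$.

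We also note that
\begin{equation}
 \label{eq:hit}
 \text{every closed interval of length $1$ in }
 \bigl[-\tfrac{K+1}2,\tfrac{K+1}2\bigr]\text{ meets }\UU_K .
\end{equation}

\emph{Proof of Theorem~\ref{thm:main}.}
Put $\ell=K+1$. Since $M^q<M_K$, there are $\beta>0$ and $\gamma'$ with
\[
 M^q<\gamma'<\frac{\ell\beta\,\ee^{-\beta}}{1-\ee^{-\beta\ell}} .
\]
Apply Lemma~\ref{lem:energy} to $(A^q,B)$, with output $u$ and $b=\ell/2$.
It gives a body $Z\subset\{|u|\le\ell/2\}$ with
$\nu(Z)\ge\ell/\gamma'>\ee^\beta(1-\ee^{-\beta\ell})/\beta$. By
\eqref{eq:refined}, $\Delta^*(Z)>1$. Lemma~\ref{lem:margin} now gives a
body $\Omega$ and $\theta\in(0,1)$ such that every $\vy\in\Omega$ has a
closed interval $I(\vy)$ with
\begin{equation}
 \label{eq:omega}
 |I(\vy)|=1,\qquad I(\vy)\subset\bigl[-\tfrac{K+1}2,\tfrac{K+1}2\bigr],
 \qquad A^q\vy+BI(\vy)\subset\theta\Omega .
\end{equation}

Let $\DD_j\eq\{\sum_{i<j}A^i\vw_i:\|\vw_i\|_2\le\varepsilon\}$, with
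$\DD_0=\{\vz\}$, and fix $\varepsilon>0$ so small that
$\DD_N\subset(1-\theta)\Omega$. Define the compact sets
\[
 X_j\eq A^j\Omega+\DD_j,\qquad j=0,\dots,q-1 .
\]
For a state $\vx$ in their union, the packet is built by the following
procedure. Outside the union it is arbitrary.
\begin{enumerate}
\item Choose $j$ and $\vy_0\in\Omega$ with $\vx\in A^j\vy_0+\DD_j$.
\item For $m=1,\dots,s$, choose any level $c_m\in\UU_K$ such that
 $\vy_m\eq A^q\vy_{m-1}+Bc_m$ lies in $\theta\Omega$.
\item Put $c_m$ at position $mq-1-j$, and zeros elsewhere.
\end{enumerate}
By \eqref{eq:hit} and \eqref{eq:omega}, step (ii) never fails. The packet
belongs to $\CC_K$ and has the phase $q-1-j$.

Suppose that this packet arrives and is used for $i\le N$ steps. We claim
that the state then lies in $X_{(j+i)\bmod q}$. If $j+i=mq$, then $c_m$ has
just been applied. Since $A^i\DD_j+\DD_i=\DD_{mq}\subset\DD_N$, the state
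lies in
\[
 \vy_m+\DD_N\subset\theta\Omega+(1-\theta)\Omega=X_0 .
\]
At all other steps the input is zero, and the claim follows from
$AX_l+\DD_1=X_{l+1}$ for $l<q-1$.

If $\|\vx_0\|_2\le\varepsilon$, then $\vx_0\in\DD_1\subset X_0$. A new
packet arrives after at most $N$ steps, so by induction the state never
leaves $\bigcup_jX_j$. Fixing the choices in (i) and (ii) as functions of
$\vx$ gives the static law. The claim also shows that one may always choose
$j=k\bmod q$, which gives the second law. Finally, the three special cases
follow from the estimates after \eqref{eq:MK}, and \eqref{eq:bits} follows
from $\lceil\ee M^q\rceil-1<\ee M^q$. \hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{thm:asym}.}
Let $K_0=\lceil\ee M^q\rceil-1$, so that $K+1=2(K_0+1)$. Take $\Omega$ and
$\theta$ as in \eqref{eq:omega}, with $K_0$ in place of $K$. At time $k$ we
use $j=k\bmod q$ and the phase $q-1-j$. Nonzero inputs then occur only at
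times congruent to $q-1$ modulo $q$. Hence $\vx(k)=A^j\vx(k-j)$, and
\[
 V(k)\eq\min\{v\ge0:\vx(k)\in vA^j\Omega\}
\]
is finite. If $V(k)=0$, send the zero packet. Otherwise let $\Delta$ be the
power of two with $V(k)/2<\Delta\le V(k)$. By scaling \eqref{eq:omega},
every $\vy\in V(k)\Omega$ has an interval of inputs which lead into
$\theta V(k)\Omega$. This interval has length $V(k)\ge\Delta$, and on it
\[
 |u|\le(K_0+1)V(k)/2\le(K+1)\Delta/2 .
\]
By \eqref{eq:hit} it meets $\Delta\UU_K$. We can therefore run the
procedure with $V(k)\Omega$, $\Delta\UU_K$ and $\{\vz\}$ in place of
$\Omega$, $\UU_K$ and $\DD_j$.

Let $k<k'$ be consecutive arrival times, and let $k<t\le k'$. By
construction $V(t)\le V(k)$, and $V(t)\le\theta V(k)$ if $(k,t]$ contains a
multiple of $q$. So every arrival is followed, within $q+N\le2N$ steps, by
one at which $V$ has decreased by the factor $\theta$. Hence
$V(t)\le\theta^{\lfloor t/(2N)\rfloor}V(0)$ for all $t$. Since $\Omega$ is
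a body, $\|\vx(t)\|_2$ is bounded by a constant multiple of $V(t)$, and
$V(0)$ by a constant multiple of $\|\vx_0\|_2$. \hfill$\Box$

\medskip
Once $\Omega$ is known, the entries are fixed one at a time, without
backtracking. The set $\Omega$ itself is obtained by a limit, and we give
no bound on the cost of computing it. The ratio $R/\varepsilon$ and the
rate $\theta$ depend on the plant and on the packet format.

\section{Examples}
\label{sec:examples}

The plant simulated in \cite{NQO12a} has the poles $-1.4396$,
$1.0808\pm0.6664i$ and $0.0220$, and $N=10$. Thus $M\approx2.321$, and
\eqref{eq:H} holds for every divisor $q$ of $10$. By \eqref{eq:rate}, every
scheme needs more than $12.14$ bits per packet. For an actuator with a
clock, Theorem~\ref{thm:main}~(i) gives the following sizes.
\begin{center}
\begin{tabular}{l|cccc}
 quantized entries $s$ & $10$ & $5$ & $2$ & $1$\\ \hline
 levels $K$ & $6$ & $14$ & $183$ & $12329$\\
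 bits $s\log_2K$ & $25.85$ & $19.04$ & $15.03$ & $13.59$
\end{tabular}
\end{center}
So one uniformly quantized $14$-bit entry is enough, while no scheme works
with $12$ bits. For a plant of such low order, a direct $\ell^1$ design can
do better than the table. The table, however, remains valid for every
reachable plant with the same $M$ that satisfies \eqref{eq:H}, whatever its
order.

The second example shows that some loss against \eqref{eq:rate} is
unavoidable with uniform levels. Let $N=1$ and $K=2$, so that
\eqref{eq:rate} reads $M\le2$. The polynomial $p(z)=z^4+z^3+z^2-z+1$ has
Mahler measure $2.15\ldots$, and so has $p(z^m)$. As $m$ grows, the moduli
of the roots of $p(z^m)$ tend to one. Collect its unstable roots one at a
time, taking conjugate roots together. For large $m$ this produces a real
divisor with Mahler measure strictly between $31^{1/5}$ and $2$. Let
$(A,B)$ be a reachable plant with this characteristic polynomial.

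Since $p(A^m)=0$, the two patterns $\pm\frac12(1,1,1,-1,1)$, applied at the
times $k,k+m,\dots,k+4m$, have the same effect on all later states. If $T$
is a multiple of $5m$, the first $T$ times split into $T/5$ such groups.
The inputs can therefore contribute at most $31^{T/5}$ different vectors to
$\vx(T)$. As $M>31^{1/5}$, the volume argument of Section~\ref{sec:model}
shows that two levels cannot give practical stability, although $M<2$. The
best two-level threshold valid for all orders thus lies between $1.187$ and
$31^{1/5}<1.988$. Its exact value remains open.

\end{document}
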